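# Finite-size state evolution and informed compressed sensing at the counting bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase diagrams in compressed sensing are obtained from state evolution, which locates thresholds to leading order. We prove a finite-size version for Gaussian measurements and smooth Lipschitz denoisers, which need not be separable or come from a penalty. Suppose that an unbiased version of the denoising loss and the squared Frobenius norm of the denoiser's Jacobian both stay below the number of measurements, at every noise level and under small perturbations. Then the fixed points of approximate message passing contain a curve that obeys state evolution and can be followed in polynomial time. The margins can be as small as logarithmic in the dimension.

As a consequence, a point of any smooth $d$-dimensional model, such as a low-rank matrix or tensor, is recovered to exponential accuracy in polynomial time from $d+1$ noiseless measurements. This requires $d$ to be at least logarithmic in the ambient dimension. It also requires an initial estimate, independent of the measurements, whose error is a small constant times the scale on which the model bends. If that constant is large, exponentially many evaluations of the model can be necessary even with $2d$ measurements.

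## I. Introduction

A signal with $d$ degrees of freedom is determined by $d+1$ generic linear measurements [2]. A central aim of compressed sensing is to understand when efficient algorithms reach this counting bound.

Schülke, Schniter and Zdeborová [1] studied the question for products of random matrices. Their replica analysis gives impossible, hard and easy phases, and it leaves two matters open. The first is finite size: state evolution concerns a limit, and their simulations depart visibly from it. The second is initialization: an informed start shrinks the hard phase, by an amount that depends on its quality. Can a start of fixed quality remove the hard phase altogether? At the counting bound the linearized problem has condition number of order $d$, so the usual guarantee for Newton's method asks for an initial error of order $1/d$.

The main tool for such questions is the correspondence between recovery and denoising. It predicts that approximate message passing (AMP) succeeds once the number $L$ of measurements exceeds the normalized risk of its denoiser [3, 4]. For convex penalties there is a finite-dimensional theory [6, 7]. For general Lipschitz denoisers, state evolution was proved in the proportional limit [5]. Finite-sample analyses of the iteration [8, 9] track quantities that fluctuate by $\sqrt L$, and so do not resolve smaller differences in $L$. For low-rank matrices, performance near the counting bound was observed numerically in [10], and the Bayes-optimal error at extensive rank was computed in [11]. For general manifolds, the guarantees of [12, 13] use $d$ times a logarithmic factor.

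We prove two main results.

- **Theorem 1** is a state evolution theorem for AMP fixed points at finite size, together with a polynomial-time algorithm. It applies to smooth Lipschitz denoisers that satisfy a risk condition and a stability condition, with additive margins that may be logarithmic.
- **Theorem 2** treats every smooth model whose dimension is at least logarithmic. An independent initial estimate of constant quality, measured against the second and third derivatives of the model, makes $d+1$ measurements sufficient. Proposition 1 shows that only the value of the constant can be improved.

We know of no earlier result of either kind. The method is to follow a curve of fixed points as artificial noise is removed, and to bound its length by the Kac–Rice formula. Measuring the cost of continuation by a condition length comes from work on Smale's 17th problem [14, 15]; see [16] for real systems without a planted solution. Kac–Rice counts of mean-field fixed points appear in [17], at exponential accuracy. We need polynomial accuracy, and obtain it from a case of the superbosonization formula [18] and a change of variables of Ramer's type [19].

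### A. Definition of the problem

Let $X\in\mathbb R^N$ be fixed, with $|X|\le2$. Matrices and tensors are treated as vectors. We observe $A$ and
$$y=AX+\sqrt\Delta\,\zeta,\qquad 0\le\Delta\le1,\tag{1}$$
where $A\in\mathbb R^{L\times N}$ and $\zeta\in\mathbb R^L$ have independent standard normal entries. We fix a size parameter $n\ge\max(N,L)$ and a target noise level $\sigma_*\in[2^{-n},1]$.

#### 1. Assumptions on the denoiser

A denoiser is a $C^3$ map $(Y,\sigma)\mapsto\eta_\sigma(Y)\in\mathbb R^N$ on an open set $\Omega\subset\mathbb R^N\times(0,\infty)$. For constants $\Lambda,B\ge1$ we assume:

- **(D1)** Each $\eta_\sigma$ is $\Lambda$-Lipschitz on its domain.
- **(D2)** $\eta_\sigma=0$ for $\sigma\ge n$.
- **(D3)** Wherever $|Y-\eta_\sigma(Y)|\le n^2\sigma$, the derivatives of order $j=1,2,3$ in $(Y,\sigma)$ have norm at most $n^B\sigma^{1-j}$.

#### 2. Measures of recovery

At a point $(Y,\sigma)$, put $\hat X=\eta_\sigma(Y)$, $D=X-\hat X$, $\psi=Y-\hat X$ and $H=\partial\hat X/\partial Y$. Define
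$$Z=\frac{\langle\psi,D\rangle}{\sigma^2}+\operatorname{Tr}H,\qquad H_s=(1+s)H(I+sH)^{-1}.\tag{2}$$
Let $G$ be standard Gaussian and $Y=X+\sigma G$. For an everywhere defined denoiser, Stein's lemma gives $\mathbb EZ=\mathbb E|D|^2/\sigma^2$, the normalized risk. However, $Z$ can fluctuate much less than the loss. For the projection on a $d$-dimensional subspace containing $X$, we have $Z=\|H_s\|_F^2=d$ identically.

We need the slightly perturbed denoising problem
$$Y=X+\sigma G+s\,(X-\eta_\sigma(Y)),\qquad |s|\le s_0\le\min\Big(\frac1{10},\frac1{2\Lambda}\Big).\tag{3}$$
By (D1), it has at most one solution $Y$. For a constant $K$, call a Borel set $\mathcal G\subset\Omega$ *good with margins $m,\mu$* if:

- **(G1)** At every $(Y,\sigma)\in\mathcal G$, we have $Z\le L-m$ and $\|H_s\|_F^2\le L-\mu$ for all $|s|\le s_0$. Moreover, the ball of radius $\sigma n^{-B}$ about $(Y,\sigma)$ lies in $\Omega$.
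- **(G2)** For each $\sigma\in[\sigma_*,n^2]$ and $|s|\le s_0$, with probability at least $1-n^{-K}$, equation (3) has a solution with $(Y,\sigma)\in\mathcal G$.

These conditions do not involve $A$. The second inequality in (G1) is a finite-size form of the replicon stability condition.

### B. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $\gamma$ for the standard Gaussian density on $\mathbb R^N$. The constant $C$ may change from line to line, and $a\lesssim b$ means $a\le n^Cb$.

Running times are counted in real arithmetic. Random samples, singular value decompositions, and evaluations of $\eta$ and its first two derivatives count as elementary operations.

## II. Algorithm

### A. Fixed-point equations

In our normalization, AMP repeats the updates
$$Y\leftarrow\hat X+A^\top z,\qquad \hat X\leftarrow\eta_{|z|}(Y),\qquad z\leftarrow L^{-1}\big(y-A\hat X+(\operatorname{Tr}H)z\big).$$
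We draw $\xi\sim\mathcal N(0,I_L)$ and replace $y$ by $y+\theta\xi$. With $\sigma=|z|$ and $\kappa=L-\operatorname{Tr}H$, the fixed points are the zeros of
$$F(p)=\big(\psi-A^\top z,\ \ \kappa z+A\hat X-y-\theta\xi\big),\qquad p=(Y,z,\theta).\tag{4}$$
There is one more unknown than there are equations. For large $\theta$ the denoiser vanishes, which gives the starting point
$$\theta=n^2,\qquad z=(y+\theta\xi)/L,\qquad Y=A^\top z.\tag{5}$$

### B. Following the curve

Let $s_{\min}(p)$ be the smallest of the $N+L$ singular values of $F'(p)$. Put $r(p)=\sigma s_{\min}(p)n^{-C_0}$, with $C_0=C_0(B)$ large.

> **Algorithm 1.** Start at (5). While $\sigma>2\sigma_*$ and $\theta>\sigma/n$:
>
> 1. Take the unit vector $v\in\ker F'(p)$ that continues the previous direction. Initially, take the one that decreases $\theta$.
> 2. Set $\tilde p=p+r(p)v/2$, and replace $p$ by $\tilde p-F'(p)^+F(\tilde p)$, where $^+$ is the pseudoinverse.
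>
> Return $\hat X$.

The *condition length* of a set $\mathcal B$ is the following integral, with respect to arc length, over the regular zeros of $F$ in $\mathcal B$:
$$\mathcal L(\mathcal B)=\int\frac{|dp|}{\sigma s_{\min}(p)}.$$

We work on the event $\mathcal E=\{\|A\|_F\le2n,\ |\xi|\le n\}$, which fails with exponentially small probability. Consider a point with $|\psi|\le n^2\sigma/2$, at distance at least $\sigma n^{-B}/2$ from the complement of $\Omega$. Near it, (D3) gives $\|F'\|\lesssim1$ and $\|F''\|\lesssim1/\sigma$. Thus $F'$ varies by at most $s_{\min}/100$ on the ball of radius $r$.

Call such a point *certified* if $s_{\min}>0$ and $|F(p)|\le s_{\min}r/100$. The map $\tilde p\mapsto\tilde p-F'(p)^+F(\tilde p)$ contracts by a factor $100$ on each slice of the ball orthogonal to $v$, and it divides $|F|$ by at least $100$. Hence, for $|h|\le r/2$, the slice through $p+hv$ contains exactly one zero, within $r/50$ of $p+hv$.

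These zeros form an arc, and the next iterate is again certified. Each step therefore follows the curve and covers condition length at least $n^{-C_0}/4$. A step changes $s_{\min}$ by at most one percent, so polynomially many digits suffice for polynomially many steps.

## III. Finite-size analysis

### A. State evolution equations

For a point $p$, define
$$\vartheta^2=\theta^2+\Delta,\qquad w=\vartheta^2/\sigma^2,\qquad q=|D|^2+\vartheta^2,\qquad t=\sigma\sqrt{L/q}.$$
State evolution predicts $L\sigma^2=|D|^2+\vartheta^2$, that is, $t=1$.

**Theorem 1.** *For every $B$ there are constants $K,C$ with the following property. Assume (D1)–(D3), and let $\mathcal G$ be good with margins*
$$m\ge K\log n,\qquad \mu\ge Ks_0^{-2}\log n.$$
*With probability at least $1-n^{-10}$, a smooth arc of zeros of $F$ joins (5) to a point with $\sigma=\sigma_*$ or $\theta=0$, and the following hold.*

*(a) At every point of the arc, $(Y,\sigma)$ is within $\sigma n^{-B}$ of $\mathcal G$.*

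*(b) At every point of the arc,*
$$|t-1|\le C\sqrt{\frac{\log n}{\mu}},\qquad |L-Z-tw|\le C\sqrt{w\log n},\qquad w\ge\frac m4.$$

*(c) Algorithm 1 halts within $n^C$ steps, and its output satisfies*
$$|\hat X-X|^2\le10L\,(\sigma_*^2+\Delta/m).$$

The set $\mathcal G$ may be intersected with any other set, as long as (G2) still holds. So (a) transfers every sufficiently likely property of the denoising problem to the whole curve, up to a perturbation of size $\sigma n^{-B}$.

### B. Counting fixed points

Where $\vartheta>0$, the map $F(p)$ is affine and onto in the Gaussian variables $(A,\xi,\zeta)$. Apply the coarea formula to the two projections of $\{(p,A,\xi,\zeta):F=0\}$, as in [20, §13.2]. This gives the weighted Kac–Rice formula
$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal L(\mathcal B)]\le\int_{\mathcal B}\frac{\rho(p)}{\sigma}\,\mathbb E\big[\mathbf 1_{\mathcal E}\mathcal J(p)\mid F(p)=0\big]\,dp.\tag{6}$$
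Here $\rho(p)$ is the density of $F(p)$ at $0$, and $\mathcal J(p)$ is the product of all singular values of $F'(p)$ except the smallest.

**Lemma 1.** *If $\|H\|_F^2\le L$ and $|\psi|\le n^2\sigma$ at $p$, then*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathcal J(p)\mid A^\top z,AD,\xi,\zeta\big]\lesssim L!\,e^\kappa.$$

The proof is in Appendix A. Since $F(p)$ is a function of the conditioning variables, the same bound applies in (6).

For a real number $\tau$, put
$$G_\tau=(\psi-\tau D)/\sigma,\qquad g_\tau=(L-Z-\tau w)/\sqrt w.$$
Then $Y$ solves (3) with $s=\tau-1$ and $G=G_\tau$.

**Lemma 2.** *For every $\tau$,*
$$\rho(p)=\frac{\sqrt q}{\vartheta}\,(2\pi q)^{-L/2}\,e^{\tau^2q/(2\sigma^2)-\tau\kappa}\ \sigma^{-N}\gamma(G_\tau)\,e^{-g_\tau^2/2}.$$

*Proof.* The vector $AD+\sqrt\Delta\zeta+\theta\xi$ has law $\mathcal N(0,qI_L)$. Given that it equals $\kappa z$, the vector $A^\top z$ is Gaussian with mean $\kappa\sigma^2D/q$ and covariance $\sigma^2(I-DD^\top/q)$. The matrix in parentheses has determinant $\vartheta^2/q$ and inverse $I+DD^\top/\vartheta^2$.

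Put $\psi_0=(\kappa\sigma^2-\langle\psi,D\rangle)/\vartheta$. Multiplying the two densities gives
$$\rho(p)=\frac{\sqrt q}{\vartheta}(2\pi q)^{-L/2}(2\pi\sigma^2)^{-N/2}\exp\Big(-\frac{|\psi|^2+\psi_0^2}{2\sigma^2}\Big).$$
Now $\sigma(G_\tau,g_\tau)=(\psi,\psi_0)-\tau(D,\vartheta)$. Expanding its squared norm gives $|\psi|^2+\psi_0^2-2\tau\kappa\sigma^2+\tau^2q$, which proves the formula. ∎

### C. Proof of Theorem 1

Let $\ell=\sqrt{K_1\log n}$. We choose $K_1$ large and then $K\ge100K_1$. The exponents hidden in $\lesssim$ depend only on $B$. Since $K\log n\le\mu\le L\le n$, the number $n$ is large.

**Two nested sets.** Both sets lie in $\{\sigma\ge\sigma_*,\ 0\le\theta\le n^2,\ \vartheta>0\}$. The inner set $\mathcal I$ is defined by
$$(Y,\sigma)\in\mathcal G,\qquad|t-1|\le\ell/\sqrt\mu,\qquad|G_t|\le n,\qquad|g_t|\le\ell.$$
For the outer set $\mathcal O$, double the last three bounds and replace the first condition by $\operatorname{dist}((Y,\sigma),\mathcal G)\le\sigma n^{-B'}$.

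On $\mathcal O$ we have $|\psi|,|D|\le3n\sigma$. By (D3), we can choose $B'=B'(B)>B$ so that the inequalities of (G1) hold on $\mathcal O$ up to an additive error $1$. Then $tw+2\ell\sqrt w\ge m-1$, and consequently, on $\mathcal O$,
$$m/4\le w\le2L,\qquad\sigma\le n^2,\qquad\|H_s\|_F^2\le L-\mu/2\quad(|s|\le s_0).\tag{7}$$
The derivatives of $t$, $G_t$ and $g_t$ on $\mathcal O$ are $\lesssim1/\sigma$. A curve that starts in $\mathcal I$ and violates one of the four conditions defining $\mathcal O$ must therefore first travel a distance at least $\sigma n^{-C}$ in $\mathcal O\setminus\mathcal I$.

**The count.** Divide $\mathcal O$ into at most $n$ pieces, according to the point $\tau=1+s$ of $n^{-1}\mathbb Z$ nearest to $t$. On each piece, $|s|\le s_0$ and
$$|G_\tau-G_t|\le1,\qquad|g_\tau-g_t|\le1,\qquad t^Le^{L\tau^2/(2t^2)}\le C\tau^Le^{L/2}.$$
Insert Lemmas 1 and 2 in (6), use $q=L\sigma^2/t^2$, and integrate over the direction of $z$. The exponentially large constants cancel, since Stirling's formula gives
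$$L!\,(2\pi L)^{-L/2}e^{L/2}\,|S^{L-1}|\lesssim1.$$

For fixed $\sigma$ and $\tau$, the map $Y\mapsto G_\tau$ is injective, with Jacobian $\sigma^{-N}\det(I+sH)$. For $\mathcal B=\mathcal O$ or $\mathcal B=\mathcal O\setminus\mathcal I$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal L(\mathcal B)]\lesssim\sum_\tau\int e^{-\Xi(s)-g_\tau^2/2}\,\gamma(G_\tau)\,dG_\tau\,\frac{d\sigma\,d\theta}{\sigma^2}.\tag{8}$$
Each integral is over the image of the corresponding piece of $\mathcal B$, and
$$\Xi(s)=s\kappa-L\log(1+s)+\log\det(I+sH).$$

With $H$ held fixed, $\Xi(0)=0$. The Onsager relation $\kappa=L-\operatorname{Tr}H$ gives $\Xi'(0)=0$. By (7),
$$\Xi''(s)=\frac{L-\operatorname{Tr}(H_s^2)}{(1+s)^2}\ge\frac{L-\|H_s\|_F^2}{(1+s)^2}\ge\frac\mu4.$$
Thus $\Xi(s)\ge\mu s^2/8$. The range of $(\sigma,\theta)$ has mass $\lesssim1$, because $2^{-n}\le\sigma\le n^2$ and $\theta\le\sigma\sqrt{2L}$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\mathcal L(\mathcal O)]\lesssim1$.

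At a point of $\mathcal O\setminus\mathcal I$, one of four things happens.

- $(Y,\sigma)\notin\mathcal G$. By uniqueness in (3), $G_\tau$ then lies in the exceptional set of (G2).
- $|G_\tau|\ge n-1$.
- $|s|\ge\ell/(2\sqrt\mu)$, so that $\Xi(s)\ge\ell^2/32$.
- $|g_\tau|\ge\ell/2$.

Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal L(\mathcal O\setminus\mathcal I)]\lesssim n^{-K}+e^{-n}+n^{-K_1/32}.$$
By Markov's inequality, with probability at least $1-n^{-11}$, we have $\mathcal L(\mathcal O)\le n^C$ and no arc of regular zeros crosses $\mathcal O\setminus\mathcal I$.

**The starting point.** At (5), $t\sqrt L$ has the $\chi_L$ distribution. Given $z$, the vector $G_t=(Y-tX)/\sigma$ has law
$$\mathcal N\big((t^2-t)X/\sigma,\ I-XX^\top/q\big).$$
When $t$ is close to $1$, we have $\sigma\ge n$, and the density of this law relative to $\gamma$ has bounded second moment. Also $g_t\sqrt w=L-L/t-\langle G_t,X\rangle/\sigma$. Gaussian concentration, (G2) and the Cauchy–Schwarz inequality show that (5) lies in $\mathcal I$ with probability at least $1-n^{-11}$. It is a regular zero, since $H=0$ there.

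**The end of the arc.** Follow the curve from (5) until $\sigma=\sigma_*$ or $\theta=0$. It stays in $\mathcal O$ as long as $\theta\le n^2$. It cannot return to $\theta=n^2$: on $\mathcal O\cap\{\theta\ge n^2/2\}$, (7) forces $\sigma\ge n$, so the only zeros there lie on the initial straight segment.

Along the curve, $|d\log s_{\min}|\lesssim|dp|/(\sigma s_{\min})$. Finite condition length therefore excludes both singular points and infinite length. So the curve reaches $\sigma=\sigma_*$ or $\theta=0$.

Membership in $\mathcal O$ gives (a) and (b), and Section II B gives the running time. When the algorithm stops, either $\sigma\le2\sigma_*$, or $\theta\le\sigma/n$, in which case (7) gives $\sigma^2\le5\Delta/m$. Since $|D|^2\le2L\sigma^2$, part (c) follows. ∎

### D. General denoisers

With larger margins, the hypotheses can be stated in terms of the ordinary risk.

**Corollary 1.** *Given $\varepsilon,\Lambda,B$, there is $C$ such that the following holds. Let $\eta$ be defined everywhere and satisfy (D1)–(D3). For each $\sigma\in[\sigma_*,n^2]$, suppose that*

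- *$\mathbb E|\eta_\sigma(X+\sigma G)-X|^2\le\mathcal R\sigma^2$;*
- *with probability at least $1-n^{-C}$, we have $\|H\|_F^2\le(1-\varepsilon)L$ on the ball of radius $\sigma\log n$ about $X+\sigma G$.*

*If $L\ge\mathcal R+C\sqrt{L\log n}$, then Theorem 1 applies with $m=(L-\mathcal R)/2$ and $\mu=\varepsilon L/2$.*

*Proof.* Take $s_0^2=K\log n/\mu$, which is small because $L\ge C^2\log n$. Equation (3) is solved by contraction. The map $V(G)=D/\sigma$ is $2\Lambda$-Lipschitz, with $V'=-H(I+sH)^{-1}$.

At $s=0$, Gaussian concentration gives $|V|\le\sqrt{\mathcal R}+O(\sqrt{\log n})$. Changing $s$ multiplies $|V|$ by at most $1+2\Lambda s_0$. So, outside probability $n^{-K-1}$, we have $|V|^2\le\mathcal R+O(\sqrt{L\log n})$, the solution $Y$ lies in the stated ball, and the stability inequality of (G1) holds. Moreover,
$$Z=(1+s)|V|^2+\big(\langle G,V\rangle-\operatorname{Tr}V'\big)+s\operatorname{Tr}\big[H^2(I+sH)^{-1}\big].$$
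The last term is $O(s_0L)$.

For the middle term, put $\lambda=\sqrt{\log n/L}$. The change of variables $G\mapsto G-\lambda V$ gives
$$\mathbb E\big[e^{\lambda\langle G,V\rangle-\lambda^2|V|^2/2}\det(I-\lambda V')\big]=1.$$
We have $\log\det(I-\lambda V')\ge-\lambda\operatorname{Tr}V'-\lambda^2\|V'\|_F^2$. By Markov's inequality, the middle term is at most $O(\sqrt{L\log n})$ outside a further probability $n^{-K-1}$. Hence $Z\le L-m$. ∎

## IV. Case study: smooth models

### A. Phases with an informed initialization

Let $\mathbb B\subset\mathbb R^d$ be the closed ball of radius $10$. A *smooth model* is a $C^4$ map $\varphi:\mathbb B\to\mathbb R^N$ with
$$\varphi(0)=0,\qquad\varphi'(0)\text{ an isometry},\qquad\|\varphi''\|,\|\varphi'''\|\le c,\qquad\|\varphi''''\|\le n.\tag{9}$$
The signal is $X=\varphi(u_*)$, with $|u_*|\le1$.

Here the initial estimate has been moved to the origin, and its error has been taken as the unit of length. A chart whose $j$-th derivatives are $O(\lambda^{1-j})$ satisfies (9) after this rescaling, provided the initial error is a small constant times $\lambda$. The algorithm may evaluate $\varphi$ and its first three derivatives.

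**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Assume (9), $n\ge2N$ and $d\ge C\log n$. For every fixed $X=\varphi(u_*)$ with $|u_*|\le1$, an algorithm using $n^C$ operations achieves the following with probability at least $1-n^{-5}$.*

*(a) If $d+C\log n\le L\le n$, then $|\hat X-X|^2\le20L\big(4^{-n}+\Delta/(L-d)\big)$.*

*(b) If $L=d+1$ and $\Delta=0$, then $|\hat X-X|\le2^{-n/2}$.*

For a linear model, least squares has risk $\Delta d/(L-d-1)$. For $L\le2d$, the noise term in (a) matches this up to a constant.

**Corollary 2.** *For each order $p\ge2$ there is $c_p>0$ with the following property. Let $X_0$ be a known tensor of size $M_1\times\dots\times M_p$ and multilinear rank $(R_1,\dots,R_p)$, independent of $A$. Let $\lambda$ be the smallest nonzero singular value of its unfoldings. Suppose that $X$ has the same multilinear rank and $|X-X_0|\le c_p\lambda$. Put*
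$$d=\prod_jR_j+\sum_jR_j(M_j-R_j).$$
*If $n\ge2\prod_jM_j$ and $d\ge C\log n$, then $X$ is recovered to accuracy $\lambda2^{-n/2}$ from $d+1$ noiseless measurements, in time $n^C$, with probability at least $1-n^{-5}$.*

*Proof.* Write $X_0=T_0\times_1U_1\cdots\times_pU_p$, where each $U_j$ has orthonormal columns. Let $\Sigma_j^2$ be the Gram matrix of the rows of the $j$-th unfolding of $T_0$. Define $\Phi(T,W_1,\dots,W_p)$ by replacing $T_0$ with $T_0+T$ and $U_j$ with $U_j+U_j^\perp W_j\Sigma_j^{-1}$.

The linear part of $\Phi$ is an isometry, and its part of degree $j$ has norm $O_p(\lambda^{1-j})$. The core block of $X$ has unfoldings of full row rank, so each column space of $X$ is a graph over that of $X_0$. Thus $X=\Phi(u)$. Comparing the blocks with at most one factor $U_j^\perp$ gives $|u|\le2|X-X_0|$. Apply Theorem 2 to $\varphi(u)=(\Phi(\delta u)-X_0)/\delta$, with $\delta=2c_p\lambda$. ∎

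For a rank-one tensor of size $M\times M\times M$, a small constant relative error thus makes $3M-1$ measurements sufficient. In the rank-one model of [1], suppose that such an estimate also has the correct supports. Then the number of measurements equals the number of nonzero entries of the two factors, which is exactly the line $\alpha=\rho$ of that paper.

### B. The denoiser

Choose a smooth function $a$ of $d\sigma^2$ with
$$\min(1,d\sigma^2/4)\le a\le\min(1,d\sigma^2/2),$$
and put $b=1-a$. Define $\eta_\sigma(Y)=\varphi(\hat u)$, where $\hat u$ minimizes $\frac12|bY-\varphi(u)|^2$ on $\mathbb B$. Let $\Omega$ be the set where this function has an interior minimizer and a Hessian strictly between $I/2$ and $2I$ throughout $\mathbb B$.

Strong convexity gives (D1) with $\Lambda=3$. It also allows gradient descent to compute $\eta$ to polynomially many digits in polynomial time. Condition (D2) is immediate, and implicit differentiation gives (D3) with an absolute $B$.

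Let $S$ be the shape operator of the model at $\hat X$ in the normal direction $\nu=bY-\hat X$. Then $H=b(I-S)^{-1}$ on the tangent space, and $H=0$ on the normal space.

**Lemma 3.** *Let $c$ and $s_0$ be small absolute constants. Given $K$, there is $C$ such that the following holds if $d\ge C\log n$. For each $\sigma$ and $|s|\le s_0$, with probability at least $1-n^{-K}$, equation (3) has a solution that satisfies the ball condition of (G1), and*
$$\max\Big(Z,\ \max_{|s'|\le s_0}\|H_{s'}\|_F^2\Big)\le d-\frac{ad}4+C\log n,$$
$$|\hat u|\le6,\qquad\|S\|\le\frac18,\qquad|\operatorname{Tr}S|+\|S\|_F^2\le ad+C\log n.$$

The proof is in Appendix B. The point is that shrinking towards the initial estimate gains order $ad$, while curvature costs only order $c\,ad$, at every noise level.

For $L=d+k$ with $k\ge C\log n$, the lemma gives a good set with $m=\mu=k/2$. Theorem 1 with $\sigma_*=2^{-n}$ now proves Theorem 2(a).

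### C. Reaching the counting bound

To prove Theorem 2(b), we simulate the missing $O(\log n)$ measurements and guess their values one bit at a time. We must show that few wrong guesses survive.

Set the last measurement aside, and let $A,y$ denote the other $d$. Let $k$ be a large constant times $\log n$. We may assume that $d/k$ exceeds a large constant.

**A first estimate.** Put $\sigma_0=4\sqrt k/d$ and $r_0=\sqrt d\,\sigma_0$. For $\sigma\ge\sigma_0$ we have $ad\ge4k$, so Lemma 3 gives margins $k/2$ even with $L=d$. Theorem 1 yields an estimate $\tilde X$ with $|\tilde X-X|\le Cr_0$. Note that $dr_0^2=16k$.

**The search.** Draw $k$ new Gaussian rows $A'$. Stack them under $A$ to form $\bar A$, and put $L=d+k$. For each level $j\ge0$ with $\sigma_j=2^{-j}\sigma_0\ge2^{-n}$, take an independent uniformly shifted cubic lattice in $\mathbb R^k$, of mesh $\varepsilon_j=\sqrt L\sigma_j/4$. The *correct guess* at level $j$ is the lattice point nearest to $A'X$.

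To test a guess $y'$, run Algorithm 1 on $\bar A$ and $(y,y')$ with $\sigma_*=\sigma_j$, for at most $n^C$ steps. Keep the guess if the last point is certified and satisfies
$$\begin{gathered}\sigma_j\le\sigma\le2\sigma_j,\quad\sigma\le\theta\le n\sigma,\quad|\psi|\le4n\sigma,\quad|\hat X-\tilde X|\le Cr_0,\quad|\hat u|\le8,\\ \|S\|\le\tfrac14,\qquad|\operatorname{Tr}S|+\|S\|_F^2\le Ck,\qquad\|H\|_F^2\le L-1.\end{gathered}\tag{10}$$
In this test, $\hat u$ need only be a critical point. By (10), it extends to a smooth local branch that obeys the bounds (D3). So membership in $\Omega$ does not have to be verified.

At level $0$, test the lattice points within $C\sqrt k\,r_0$ of $A'\tilde X$. There are $e^{O(k)}$ of them. Since $A'$ is independent of $\tilde X$, they include the correct guess outside probability $e^{-k/2}$. At level $j+1$, test the at most $5^k$ lattice points within $\ell_\infty$ distance $\varepsilon_j$ of each guess kept at level $j$. If the correct guess was kept, the next correct guess is among them.

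**Correct guesses are kept.** For the correct guess, the data are $\bar AX+(0,e)$, where $e$ is uniform in a centered cube of side $\varepsilon_j$ and independent of $\bar A$. In (10), temporarily replace $\tilde X$ by $X$. By rotational invariance in $\mathbb R^L$, the probability of failure given $e$ then depends only on $|e|$.

Compare this with Gaussian noise $\sqrt\Delta\zeta$, where $\sqrt\Delta$ is uniform on $[0,\sqrt k\sigma_j/4]$. For that noise, Theorem 1 and Lemma 3 give (10), and also $|\hat X-X|\le C\sqrt L\sigma_j$, outside probability $n^{-10}$. Indeed, $w\ge k/8$ forces $\theta^2\ge k\sigma^2/16$, and the bounds on $S$ transfer by Theorem 1(a) once $B$ is large enough.

The density of $\sqrt\Delta|\zeta|$ is at least $1/(4\varepsilon_j\sqrt k)$ on $[0,\varepsilon_j\sqrt k/2]$, which is the range of $|e|$. The function $x^{-k}\mathbb P(|e|\le x)$ is nonincreasing, so the density of $|e|$ is at most $k\,\mathbb P(|e|\le x)/x\le2k/\varepsilon_j$. The correct guess therefore fails with probability at most $8k^{3/2}n^{-10}$. There are at most $n+1$ levels.

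**Few guesses are kept.** Let $\mathcal T$ be the set defined by a slight relaxation of (10), with $X$ in place of $\tilde X$, with $\|H\|_F^2\le L$, and with all branches included. By Section II B, each kept guess contributes condition length at least $n^{-C}$ in $\mathcal T$. Formula (6) and Lemma 1 are local, so they apply to each branch.

Sum (6) over the lattice and average over its shift. This gives $\varepsilon_j^{-k}\int dy'$. Since $F'$ does not depend on $y'$, this integral removes the last $k$ equations from both the density and the conditioning.

Write $z=(z_1,z')\in\mathbb R^d\times\mathbb R^k$ and $q=|D|^2+\theta^2$. The first $d$ residual equations have density at most $(2\pi q)^{-d/2}$. Given them, $\bar A^\top z$ has mean $\kappa|z_1|^2D/q$ and covariance $\sigma^2I-|z_1|^2DD^\top/q$. The variance along $D$ lies between $|z'|^2$ and $\sigma^2$.

On $\mathcal T$ we have $ad=O(k)$ and $|\kappa|=O(k)$, so this mean has norm $O(k\sigma)$. The conditional density at $\psi$ is therefore at most
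$$\frac{C\sigma}{|z'|}\sum_{i\in\mathbb Z,\,|i|\le Ck}\sigma^{-N}\gamma\Big(\frac\psi\sigma-\frac{iD}{|D|}\Big).$$
The average of $\sigma/|z'|$ over the direction of $z$ is $O(\sqrt L)$.

At fixed $\sigma$, integrate over $Y$ by the coarea formula for $Y\mapsto\hat X$. The Jacobian is $b^d\det(I-S)^{-1}\ge e^{-Ck}$. The fibers lie in affine spaces of codimension $d$, so each Gaussian in the sum integrates over a fiber to at most $(2\pi\sigma^2)^{-d/2}$.

The patch $|D|\le Cr_0$ of the model projects injectively on the tangent space at $X$, with Jacobian at least $(1-Cr_0^2)^{d/2}\ge e^{-Ck}$. Hence
$$\int(2\pi q)^{-d/2}d\hat X\le e^{Ck}\int_{|x|\le Cr_0}\frac{dx}{(2\pi(|x|^2+\theta^2))^{d/2}}\lesssim(e/d)^{d/2}.$$
Finally, apply Lemma 1 and integrate over $z$ and $\theta$. The expected total condition length is
$$\lesssim\varepsilon_j^{-k}\,L!\,\Big(\frac{2\pi e\sigma_j^2}{L}\Big)^{L/2}(2\pi\sigma_j^2)^{-d/2}\Big(\frac ed\Big)^{d/2}\lesssim\Big(\frac{\sqrt{2\pi L}\,\sigma_j}{\varepsilon_j}\Big)^k\lesssim1,$$
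where we used $e^{Ck}\lesssim1$. By Markov's inequality, all the lists have size at most $n^C$ outside probability $n^{-10}$. We abort if one is larger.

**The last measurement.** The final list contains an estimate within $C\sqrt L\,2^{-n}$ of $X$. It is independent of the reserved row $A_{d+1}$. Outside probability $n^{-10}$, every estimate in the list satisfies
$$n^{-C}|\hat X-X|\le|\langle A_{d+1},\hat X-X\rangle|\le n|\hat X-X|.$$
The estimate that best fits the reserved measurement thus has error at most $n^C2^{-n}\le2^{-n/2}$. This proves Theorem 2(b). ∎

### D. The hard phase: importance of the initialization

**Proposition 1.** *Replace $c$ in (9) by a sufficiently large absolute constant. Let $d$ be large, $N=33d$, $L=2d$ and $\Delta=0$. Consider any algorithm that evaluates $\varphi$ and its derivatives at no more than $2^d$ points. There are a model and a signal for which it achieves error below $1/40$ with probability at most $e^{-\Omega(d)}$.*

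*Proof.* Draw $u_*\sim\mathcal N(0,I_d/(2d))$ and $e\sim\mathcal N(0,I_{32d}/(32d))$. Let $\chi$ be a smooth radial bump supported in the unit ball, with $\chi(0)=1$, and put
$$\varphi(u)=\big(u,\ \chi(40(u-u_*))\,e\big).$$
Outside probability $e^{-\Omega(d)}$, we have $1/2\le|u_*|\le1$ and $|e|\le2$, so the instance is admissible.

The data are $y=A_1u_*+A_2e$. Outside probability $e^{-\Omega(d)}$, we have $\|A_1\|^2\le8d$ and $A_2A_2^\top\succeq8dI$. The law of $u_*$ given $(A,y)$ is then Gaussian, with precision at most $34dI$. Every ball of radius $1/40$ has probability at most $4^{-d}$ under this law.

Until the algorithm queries a point within $1/40$ of $u_*$, it sees only the map $u\mapsto(u,0)$. Its queries and output on that map depend only on $(A,y)$ and its own randomness. A union bound gives success probability at most $(2^d+1)4^{-d}+e^{-\Omega(d)}$. Averaging yields a fixed admissible instance. ∎

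## V. Conclusion

Under a risk condition and a stability condition, state evolution describes a whole curve of AMP fixed points on a finite instance, and this curve can be followed in polynomial time. The description remains valid when the margins are only logarithmic. For smooth models, it shows that an initial estimate of constant quality closes the gap between efficient recovery and the counting bound.

The results have limits. They use Gaussian measurements and additive Gaussian noise. They concern continuation of fixed points, not convergence of the AMP or P-BiG-AMP iterations, and we have not optimized the exponents in the running time. Theorem 2 does not find the support of sparse factors, and it does not decide whether the uninformed hard phase of [1] is hard for all algorithms.

## Appendix A: Details for the determinant bound

We prove Lemma 1. Put
$$\mathbf B=\begin{pmatrix}I-H&-A^\top\\AH&\kappa I\end{pmatrix},\qquad\mathbf E=\begin{pmatrix}H&0\\0&I\end{pmatrix},\qquad\mathcal P=\det(\mathbf B^\top\mathbf B+\epsilon^2\mathbf E^\top\mathbf E),$$
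with $\epsilon=1/n$.

**Reduction to $\mathbb E\mathcal P$.** The matrix $F'$ differs from $(\mathbf B\ \ 0)$ by three terms of rank one. They come from the dependence on $\sigma$, from $\nabla_Y\kappa$, and from $\theta$. By interlacing, on $\mathcal E$, the quantity $\mathcal J$ is at most $n^C$ times the product of all but the four smallest singular values of $\mathbf B$.

For $x=(x_1,x_2)$, the identity $x_1=(\mathbf Bx)_1+Hx_1+A^\top x_2$ gives $|x|\lesssim|\mathbf Bx|+|\mathbf Ex|$. So the matrix defining $\mathcal P$ dominates both $\mathbf B^\top\mathbf B$ and $n^{-C}I$. Hence $\mathcal J^2\lesssim\mathcal P$ on $\mathcal E$.

We also have
$$\mathcal P=\pm\det\begin{pmatrix}\mathbf B&\epsilon I\\\epsilon\mathbf E^\top\mathbf E&-\mathbf B^\top\end{pmatrix}.\tag{A1}$$
Conditioning on $A^\top z$ and $AD$ fixes a component of $A$ of rank at most two. It is described by at most $2n$ standard Gaussian coordinates, whose norm is at most $2n$ on $\mathcal E$. By (A1), the conditional mean of $\mathcal P$ is a nonnegative polynomial of degree at most $8$ in these coordinates.

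The Hermite expansion bounds the value of this polynomial at such a point by $n^C$ times its $L^2$ norm. Hypercontractivity bounds that norm by a constant times the mean. It therefore suffices to prove
$$\mathbb E\mathcal P\le C\,L!\,(L+2)!\,e^{2\kappa}.\tag{A2}$$

**Averaging over $A$.** For $a=1,\dots,4$, let $x^a=(\chi^a,\omega^a)$ consist of $N+L$ anticommuting variables. By (A1), $\pm\mathcal P$ is the Berezin integral of
$$\exp\big(x^1\cdot\mathbf Bx^2+x^3\cdot\mathbf Bx^4+\epsilon\,x^1\cdot x^3-\epsilon\,\mathbf Ex^2\cdot\mathbf Ex^4\big).$$
The terms containing $A$ are $\sum_a\omega^a\cdot A\beta^a$, where $\beta=(H\chi^2,\chi^1,H\chi^4,\chi^3)$. Averaging replaces them by $-\sum_{a<b}Q_{ab}\,\beta^a\cdot\beta^b$, with $Q_{ab}=\omega^a\cdot\omega^b$. Integrating over $\chi$ gives $\mathbb E\mathcal P=\pm\int f(Q)\,d\omega$, where
$$f(Q)=e^{\kappa(Q_{12}+Q_{34})+\epsilon(Q_{13}-Q_{24})}\operatorname{Pf}\mathbf M,\qquad\mathbf M=\mathbf M_0+T^\top(\tilde Q\otimes I)T.$$
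The ingredients are as follows.

- $T=\operatorname{diag}(I,H,I,H)$.
- $\mathbf M_0$ is antisymmetric, and its only nonzero upper blocks are $I-H$, in positions $(1,2)$ and $(3,4)$.
- $\tilde Q_{ab}=-Q_{\pi(a)\pi(b)}+O(\epsilon)$, where $\pi=(12)(34)$ and $Q$ is extended antisymmetrically.

**The integral over $\omega$.** Testing on exponentials of linear forms shows that
$$\int f(Q)\,d\omega=\pm(\partial_{12}\partial_{34}-\partial_{13}\partial_{24}+\partial_{14}\partial_{23})^Lf(0).$$
Use the coordinates
$$Q_{12},Q_{34}=v_1\pm iv_2,\qquad Q_{13},-Q_{24}=v_3\pm iv_4,\qquad Q_{14},Q_{23}=v_5\pm iv_6.$$
The operator in parentheses becomes $\nabla_v^2/4$. Let $f_{2L}$ be the part of $f$ of degree $2L$. Pizzetti's formula for spherical means states that
$$(\nabla_v^2/4)^Lf(0)=\tfrac12L!\,(L+2)!\ \operatorname*{mean}_{v\in S^5}f_{2L}(v).$$
Cauchy's estimate gives $|f_{2L}(v)|\le\max_\alpha|f(e^{i\alpha}v)|$. At these points, every column of $Q$ has norm one. It remains to show that $|f(Q)|\le Ce^{2\kappa}$ for such $Q$.

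**The Pfaffian.** By continuity, we may take $H$ invertible when bounding $\det\mathbf M$. Multiply $\mathbf M$ on the left by $T^{-\top}$ and on the right by $\operatorname{diag}(H^\top,I,H^\top,I)$. This preserves the determinant. The resulting matrix $\mathbf M'$ has blocks
$$\mathbf M'_{ab}=J_{ab}(I-H^{(b)})+\tilde Q_{ab}H^{(b)}.$$
Here $J$ is antisymmetric with only nonzero upper entries $J_{12}=J_{34}=1$, and $H^{(b)}$ is $H^\top$ for odd $b$ and $H$ for even $b$.

Put $\varrho=\operatorname{Re}(Q_{12}+Q_{34})\le2$. Summing over the block columns gives
$$\|\mathbf M'\|_F^2=4N-4(2-\varrho)\big(\operatorname{Tr}H-\|H\|_F^2\big)+O(1).$$
Apply $x\le e^{(x^2-1)/2}$ to the singular values of $\mathbf M'$. This gives $|\operatorname{Pf}\mathbf M|\le\exp\big((\|\mathbf M'\|_F^2-4N)/4\big)$. Since $\kappa+\operatorname{Tr}H=L$,
$$|f(Q)|\le C\exp\big(2\kappa-(2-\varrho)(L-\|H\|_F^2)\big)\le Ce^{2\kappa}.$$
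This proves (A2) and Lemma 1. ∎

## Appendix B: Details for the denoiser of a smooth model

We prove Lemma 3. Put $V=ad$. The choice of $a$ gives
$$b\sigma\sqrt d\le2\sqrt a,\qquad a^2/\sigma^2\le V/2.\tag{B1}$$
Call a quantity *negligible* if it is $O((c+s_0)V)+O_K(\sqrt{V\log n})$.

**Geometry.** Let $J=\varphi'(u_*)$, and let $P$ project on its range. Let $Q(u)$ project on the normal space at $\varphi(u)$, and let $g=\varphi'^\top\varphi'$. Define
$$\mathrm{II}=Q(u_*)\varphi''(u_*),\qquad h(u)=Q(u)\sum_{i,j}(g^{-1})_{ij}\,\partial_i\partial_j\varphi(u),\qquad f(u)=Q(u)(X-\varphi(u)).$$
By (9), $\|Q'\|,\|Q''\|=O(c)$ and $|h|,\|h'\|=O(cd)$. With $e=u-u_*$, we have $|f(u)|=O(c|e|^2)$. Since $Q\varphi'=0$, we have $f'=Q'(X-\varphi)$. It follows that $f(u)-\frac12\mathrm{II}(e,e)$ has derivative $O(c|e|^2)$.

**Gaussian bounds.** Let $\Psi$ be $\lambda$-Lipschitz on a convex set of diameter $r$ in dimension at most $2d$. By the Sudakov–Fernique inequality and concentration, the oscillation of $\langle G,\Psi\rangle$ is $O(\lambda r\sqrt d)$ outside probability $e^{-d}$. Thus, outside probability $n^{-K-1}$, we have $|G|\le n$, $|PG|^2=(1+O(c))d$, and
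$$\sup_{u\in\mathbb B}\|\langle G,\varphi''(u)\rangle\|+\|\langle G,\mathrm{II}\rangle\|=O(c\sqrt d).\tag{B2}$$
On the same event, uniformly for $|e|\le5\sqrt a$,
$$\langle G,h(u)-h(u_*)\rangle=O(cd\sqrt{ad}),\qquad\big\langle G,f(u)-\tfrac12\mathrm{II}(e,e)\big\rangle=O(ca\sqrt{ad}).\tag{B3}$$

**Existence of the solution.** For $u\in\mathbb B$, put $Y(u)=X+\sigma G+s(X-\varphi(u))$. By (B1) and (B2), the function minimized by the denoiser at $Y(u)$ has Hessian $I+O(c)$ on $\mathbb B$. Its gradient at $u_*$ has norm at most $4$, so its minimizer has norm at most $6$.

This minimizer depends continuously on $u$, and Brouwer's theorem gives a solution of (3). The bounds survive a perturbation of $(Y,\sigma)$ of size $\sigma n^{-B}$, which gives the ball condition.

**First-order expansion.** From now on $e=\hat u-u_*$. We have
$$\nu=b\sigma G+(1+bs)D-aX,\qquad\varphi'(\hat u)^\top\nu=0,\qquad D=-Je+O(c|e|^2).$$
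Using (B1) and (B2), these give
$$(1+bs)J^\top Je=J^\top(b\sigma G-aX)+O\big(c|e|(\sqrt a+|e|)\big).$$
Hence $|e|\le5\sqrt a$ and $|e-e_0|=O(ca)$, where
$$-Je_0=D_0:=\frac{P(aX-b\sigma G)}{1+bs}.$$
Note that $e_0$ depends on $G$ only through $PG$.

**The shape operator.** In orthonormal coordinates, $S=g^{-1/2}\langle\nu,\varphi''(\hat u)\rangle g^{-1/2}$. So $\|S\|=O(c\sqrt a)$ and $\|S\|_F^2=O(c^2V)$. Its trace is
$$\operatorname{Tr}S=\langle\nu,h(\hat u)\rangle=b\sigma\langle G,h(\hat u)\rangle+(1+bs)\langle f(\hat u),h(\hat u)\rangle-a\langle X,h(\hat u)\rangle.$$
By (B1) and (B3), this equals $b\sigma\langle G,h(u_*)\rangle+O(cV)$. The remaining term is Gaussian with variance $O(V)$, so $\operatorname{Tr}S$ is negligible. This proves the assertions about $S$.

A second-order expansion in the eigenvalues of $S$ now gives, up to negligible terms,
$$\operatorname{Tr}H=d-V,\qquad\|H_{s'}\|_F^2=d\Big(1-\frac a{1+s'b}\Big)^2\le d-0.9V.\tag{B4}$$

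**The quantity $Z$.** Since $\psi=\nu+aY$, there are two contributions. The first is
$$\frac{\langle\nu,D\rangle}{\sigma^2}=\frac{\langle\nu,f(\hat u)\rangle}{\sigma^2}=\frac b{2\sigma}\langle G,\mathrm{II}(e_0,e_0)\rangle+O(cV),$$
by (B1)–(B3). The vector $\mathrm{II}(e_0,e_0)$ is orthogonal to the range of $P$. Given $PG$, the remaining term is therefore centered Gaussian with variance $O(a^2/\sigma^2)=O(V)$. So the first contribution is negligible.

For the second, we have $|D-D_0|=O(ca)$, $\langle G,D-D_0\rangle=O(ca\sqrt d)$ by (B2), and $|D|^2=O(a)$. Up to negligible terms,
$$\frac{a\langle Y,D\rangle}{\sigma^2}=\frac1{1+bs}\Big(\frac{a^2|PX|^2}{\sigma^2}+\frac{a(a-b)}\sigma\langle PX,G\rangle-ab|PG|^2\Big).$$
The middle term is Gaussian with variance $O(V)$, the last term is nonpositive, and $|X|\le1+c$. By (B1), this contribution is at most $V/2$ plus a negligible term.

Together with (B4), we get $Z\le d-V/2$ up to a negligible term. For small $c$ and $s_0$, the negligible terms add up to at most $V/4+O_K(\log n)$. This proves Lemma 3. ∎
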